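# Interior $C^{1,1}$ Regularity of the Optimal State in Semilinear Poisson Control Problems with Pointwise Gradient Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of the equation $-\Delta y+\varphi(y)=u$ with a quadratic cost, a locally bounded target, and a pointwise bound on the euclidean norm of $\nabla y$. In the absence of control constraints, we prove in every dimension that optimal states have locally bounded second derivatives. With control constraints, the same holds for solutions of the normal optimality system in any open set where those constraints are inactive. We also obtain interior $C^{1,1}$ regularity for the biharmonic variational inequality with a gradient constraint and a bounded load, without any qualification hypothesis. Solutions of this inequality need not be of class $C^2$, and for $n\ge3$ neither need local solutions of the optimality system. The proof rests on a pointwise bound for the Hessian of the slack of the constraint in terms of its Laplacian.

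**Key Words.** Optimal control, Gradient constraints, Regularity of solutions, Fourth order variational inequalities.

**AMS Classification.** 49N60, 49K20, 35J86.

## 1. Introduction

Optimality conditions for elliptic control problems with pointwise constraints on the gradient of the state were obtained by Mackenroth [15], Bonnans and Casas [1], and Casas and Fernández [6]. In [6] the multiplier of the constraint $|\nabla y|\le\delta$ is reduced to one positive measure $\mu$, which enters the adjoint equation through $\operatorname{div}(\mu\nabla y)$. The adjoint state is found in $L^t(\Omega)$, $t<n/(n-1)$, and further regularity is deduced away from the active set. Regularity across the active set is a harder matter, and it is relevant to numerical analysis: see [8] and [17], the latter containing a fractional Sobolev estimate for the control, and [2] for one-dimensional problems. We have not found in the literature a pointwise bound for the second derivatives of the state in several variables.

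For constraints on the values of the state much more is known. Casas, Mateos, and Vexler [7] proved that, for suitable data, the adjoint state is bounded and belongs to $H^1$. For the related biharmonic obstacle problem, Frehse proved interior $H^3$ regularity [10] and then interior $C^{1,1}$ regularity [11]; see also Caffarelli and Friedman [5], and Brézis and Stampacchia [4] for constraints on the Laplacian. The $C^{1,1}$ theorem uses the sign of $\Delta^2y$ and a one-sided bound for $D^2y$ at contact points. Neither is available under a gradient constraint.

In this paper we prove the counterpart of Frehse's $C^{1,1}$ theorem for gradient constraints, in every dimension. We use the slack function $w=(\delta^2-|\nabla y|^2)/2$ and the identity
$$(\nabla y\cdot\nabla)D^2y=-(D^2y)^2-D^2w. \tag{1.1}$$
If $w\equiv0$, this is a Riccati equation along the gradient lines of $y$, and it prevents $D^2y$ from being large in the interior. In general the term $D^2w$ has no sign. We show that it is dominated pointwise by its trace, up to a multiple of $1+|D^2y|^2$. It can then be eliminated between (1.1) and the trace of (1.1). Nothing is assumed about the active set. The results are interior, and they concern the Laplace operator and a quadratic control cost.

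The control problem is formulated in Section 2, and the main results are stated in Section 3. Section 4 contains a preliminary estimate for the Laplacian of the state. The slack function is studied in Section 5, which is the core of the paper, and the proofs are completed in Section 6. The last section treats the variational inequality and gives two examples of nonsmooth solutions.

## 2. The Control Problem

Let $\Omega\subset R^n$, $n\ge2$, be open and bounded, with boundary $\Gamma$ of class $C^{1,1}$. The state equation is
$$\begin{cases}-\Delta y+\varphi(y)=u&\text{in }\Omega,\\ y=0&\text{on }\Gamma,\end{cases}\tag{2.1}$$
and we suppose that
$$\varphi\in C^2(R)\text{ is nondecreasing},\quad\varphi(0)=0,\quad y_d\in L^2(\Omega)\cap L^\infty_{\rm loc}(\Omega),\quad N>0,\quad\delta>0.\tag{2.2}$$
For $u\in L^2(\Omega)$, equation (2.1) has a unique solution $y_u\in H^2(\Omega)\cap H_0^1(\Omega)$. Given a convex set $K\subset L^2(\Omega)$, the problem is
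$$\text{(P)}\quad\begin{cases}\text{Minimize }\ \displaystyle\frac12\int_\Omega|y_u-y_d|^2\,dx+\frac N2\int_\Omega u^2\,dx\\[2mm] u\in K\quad\text{and}\quad|\nabla y_u|\le\delta\ \text{ a.e. in }\Omega.\end{cases}$$

We fix a feasible control $\bar u$, its state $\bar y$, and an open set $\omega\subset\Omega$, in one of two situations.

**H1.** *$K=L^2(\Omega)$, $\omega=\Omega$, and $\bar u$ is a local solution of* (P) *in the sense of $L^2(\Omega)$.*

**H2.** *$K\subset L^r(\Omega)$ with $r>n$. There exist $\bar p\in L^{r'}(\Omega)$ and a finite positive measure $\bar\mu$, concentrated on $\{|\nabla\bar y|=\delta\}$, such that*
$$-\Delta\bar p+\varphi'(\bar y)\bar p=\bar y-y_d-\frac1\delta\operatorname{div}(\bar\mu\nabla\bar y)\quad\text{in }\mathcal D'(\Omega),\tag{2.3}$$
$$\int_\Omega(\bar p+N\bar u)(u-\bar u)\,dx\ge0,\qquad\forall u\in K.\tag{2.4}$$
*Moreover, the control constraint is inactive in $\omega$: for each $\xi\in\mathcal D(\omega)$ we have $\bar u+t\xi\in K$ when $|t|$ is small.*

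When $K=L^2(\Omega)$, the zero control is feasible and the direct method gives a solution of (P). When $K$ is closed and bounded in $L^r(\Omega)$, relations (2.3) and (2.4) hold at every solution satisfying the linearized Slater condition; see Theorem 4 and Corollary 1 of [6]. If $K=\{a\le u\le b\}$, the last condition of H2 holds when $a+\varepsilon\le\bar u\le b-\varepsilon$ in $\omega$ for some $\varepsilon>0$.

## 3. Regularity of the Optimal State

We write $B_\rho$ for the ball of radius $\rho$ centered at the origin, and $|\cdot|$ for the euclidean norm of vectors and tensors.

**Theorem 1.** *Assume (2.2) and either* H1 *or* H2. *Then*
$$\bar y\in W^{2,\infty}_{\rm loc}(\omega)\cap H^3_{\rm loc}(\omega).$$
*Moreover, for every $\omega'\Subset\omega$ there is a constant $C>0$ such that*
$$|(\nabla\bar y\cdot\nabla)D^2\bar y|\le C\,(\nabla\bar y\cdot\nabla\bar u+C)\quad\text{a.e. in }\omega'.\tag{3.1}$$

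The main ingredient is the following theorem, in which no multiplier or minimizing property appears. Its hypotheses imply that $y$ is of class $C^1$, so the set $\{|\nabla y|<1\}$ is open.

**Theorem 2.** *Let $y\in H^3(B_3)$ satisfy*
$$|\nabla y|\le1\ \text{ and }\ |\Delta y|\le M\ \text{ in }B_3,\qquad|\Delta^2y|\le M\ \text{ in }\{|\nabla y|<1\},\tag{3.2}$$
*the last inequality being understood in the sense of distributions. Then there is $C=C(n,M)$ such that, a.e. in $B_{1/4}$,*
$$|D^2y|\le C\qquad\text{and}\qquad|(\nabla y\cdot\nabla)D^2y|\le C\,(C-\nabla y\cdot\nabla\Delta y).\tag{3.3}$$

Both theorems are proved in Section 6.

**Remark 1.** Inequality (3.1) contains the bound $\nabla\bar y\cdot\nabla\bar u\ge-C$. Thus the control satisfies a one-sided Lipschitz condition in the direction of $\nabla\bar y$, and its derivative in that direction dominates that of the whole Hessian of the state.

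**Remark 2.** By itself, a bound on $\Delta y$ gives $D^2y\in L^q_{\rm loc}$ for finite $q$, but not for $q=\infty$. In Theorem 2 no equation is imposed on the active set. There we use only the fact that $|\nabla y|$ attains its maximum.

## 4. Study of the Laplacian of the State

This section provides the hypotheses of Theorem 2. Following an idea of Brézis and Stampacchia [3], we compare the solution with a regularization that respects the constraint.

**Theorem 3.** *Let $y\in H^2(B_4)$, $|\nabla y|\le1$, and let $f$ be measurable with $|f|\le M(1+|\Delta y|)$. Suppose that, for some $\Lambda\ge0$,*
$$\int(\Delta y\,\Delta\xi-f\xi)\,dx\ge-\Lambda\,\|(|\nabla y+\nabla\xi|-1)_+\|_\infty\tag{4.1}$$
*for all compactly supported $\xi\in H^2(B_4)\cap W^{1,\infty}(B_4)$. Then $y\in H^3_{\rm loc}(B_4)$, $\Delta y\in L^\infty_{\rm loc}(B_4)$, and $\Delta^2y=f$ in $\{|\nabla y|<1\}$. The norm $\|\Delta y\|_{L^\infty(B_3)}$ is bounded in terms of $n$, $M$, and a bound for $\|\Delta y\|_{L^2(B_4)}$, independently of $\Lambda$.*

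*Proof.* Put $v=\Delta y$. We proceed in three steps.

*Step 1: Test functions.* Let $A_hz(x)$ be the mean of $z(x+hs\nu)$ over $(s,\nu)\in(0,1)\times S^{n-1}$. Averaging Green's formula over concentric balls gives
$$A_hz-z=ch^2\,k_h*\Delta z,\qquad c=\frac1{6n},\qquad k_h(x)=h^{-n}k(x/h).$$
Here $k\in W^{1,1}(R^n)$ is radial, nonnegative, supported in $\bar B_1$, and has integral one. Set
$$v_h=k_h*v=\frac{A_hy-y}{ch^2},\qquad\sigma_h^2=A_h(|\nabla y|^2)-|A_h\nabla y|^2.$$
The difference $A_hy(x)-y(x)$ is the mean of $h(1-s)\,\nu\cdot[\nabla y(x+hs\nu)-A_h\nabla y(x)]$. Hence $ch|v_h|\le\sigma_h$, and
$$|A_h\nabla y|\le(1-\sigma_h^2)^{1/2}\le1-\tfrac12c^2h^2v_h^2.$$

Let $\Phi(x,s)$ be of class $C^2$, vanish for $x$ outside a compact subset of $B_4$, and satisfy $0\le\Phi_s\le1$. For small $h$ we may take $\xi=ch^2\Phi(x,v_h)$ in (4.1). Since
$$\nabla y+\nabla\xi=(1-\Phi_s)\nabla y+\Phi_sA_h\nabla y+ch^2\Phi_x,$$
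we obtain
$$\int\big(v\,\Delta[\Phi(x,v_h)]-f\,\Phi(x,v_h)\big)\,dx\ge-\Lambda\sup_{x,s}\Big(|\Phi_x|-\frac c2s^2\Phi_s\Big)_+.\tag{4.2}$$

*Step 2: $v\in H^1_{\rm loc}$.* Let $\eta\in\mathcal D(B_4)$, $0\le\eta\le1$, and $\Phi=\eta^2s$. The supremum in (4.2) is at most $2\|\nabla\eta\|_\infty^2/c$. Therefore, with constants independent of $h$,
$$-\int\eta^2v\,\Delta v_h\,dx\le C+C\|\eta\nabla v_h\|_2.\tag{4.3}$$
Define $\mathcal E_h(z)=(ch^2)^{-1}\int z(z-A_hz)\,dx$. This form has Fourier symbol $|\zeta|^2\hat k(h\zeta)$, and $0\le\hat k\le1$ because $A_h$ and $k$ have positive kernels of mass one. In particular, $\|\nabla k_h*z\|_2^2\le\mathcal E_h(z)$.

If $a_h$ is the kernel of $A_h$, the left side of (4.3) equals
$$\mathcal E_h(\eta v)-\frac1{2ch^2}\iint a_h(x-x')(\eta(x)-\eta(x'))^2v(x)v(x')\,dx\,dx'\ge\mathcal E_h(\eta v)-C.$$
Also, $\eta\nabla v_h-\nabla k_h*(\eta v)$ is bounded in $L^2$, since $|x||\nabla k_h|$ is bounded in $L^1$. Thus $\mathcal E_h(\eta v)\le C+C\mathcal E_h(\eta v)^{1/2}$. Fatou's lemma gives $\eta v\in H^1$, and so $y\in H^3_{\rm loc}$.

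*Step 3: $v\in L^\infty_{\rm loc}$.* Let $l\ge l_0:=1+4\|\nabla\eta\|_\infty/c$. Take $\Phi=\eta\,m(\eta s)$, where $m$ is smooth and convex, vanishes on $(-\infty,l]$, and satisfies $m'\le1$. Then
$$|\Phi_x|\le2|\nabla\eta|\,\eta s\,m'(\eta s)\le\frac c2s^2\Phi_s,$$
so the right side of (4.2) is zero. Integrate by parts, let $h\to0$, and then let $m(s)$ tend to $(s-l)_+$. With $z_l=(\eta v-l)_+$ we get
$$\int\nabla v\cdot\nabla(\eta z_l)\,dx\le\int|f|\eta z_l\,dx.$$
The left side equals $\int(|\nabla z_l|^2-2v\nabla\eta\cdot\nabla z_l-vz_l\Delta\eta)\,dx$. On $E_l=\{\eta v>l\}$ we have $z_l\le v$ and $|f|\le2Mv$. Hence
$$\int|\nabla z_l|^2\,dx\le C\int_{E_l}v^2\,dx,\qquad l\ge l_0,\tag{4.4}$$
where $C$ depends only on $M$ and $\eta$. The same argument applies to $(-y,-f)$.

Suppose $v\in L^q_{\rm loc}$ with $q\ge2$. Then $z_{l_0}^{q/2}\in H^1_0$. For $q=2$ this is (4.4), and for $q>2$ it follows on multiplying (4.4) by $(l-l_0)^{q-3}$ and integrating in $l$. Sobolev's inequality, applied for both signs, gives $v\in L_{\rm loc}^{qn/(n-1)}$. After finitely many steps we reach $q>2n$, and (4.4) yields
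$$(l'-l)^2|E_{l'}|^{1-1/n}\le C|E_l|^{1-2/q},\qquad l'>l\ge l_0.$$
Since $1-2/q>1-1/n$, Stampacchia's iteration lemma [13, Chapter II] shows that $|E_l|=0$ for a controlled value of $l$. No constant in this step involves $\Lambda$.

It follows that $y\in C^1$. Taking in (4.1) small multiples of test functions supported in $\{|\nabla y|<1\}$, we get the equation there. □

## 5. Study of the Slack Function

Throughout this section $y$ satisfies the hypotheses of Theorem 2. Unless otherwise stated, constants depend only on $n$ and $M$. Assertions about $W^{k,q}$ hold for every finite $q>1$. We put
$$v=\Delta y,\qquad H=D^2y,\qquad w=\tfrac12(1-|\nabla y|^2),\qquad D=\{x\in B_2:w(x)>0\}.$$
By the Calderón–Zygmund estimates, $\|H\|_{L^q(B_2)}\le C_q$. Hence $w\in H^2(B_2)\cap C^1(B_2)$, and a.e.
$$(\nabla y\cdot\nabla)H=-H^2-D^2w,\qquad\nabla y\cdot\nabla v=-|H|^2-\Delta w.\tag{5.1}$$

Since $\Delta^2y$ is only bounded in $D$, we need some auxiliary potentials; all of them vanish if $y$ is biharmonic in $D$. Define $v_0,g,w_1\in H_0^1(B_2)$ by
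$$\Delta v_0=1_D\,\Delta^2y,\qquad-\Delta g=2|D^2v_0|^2,\qquad\Delta w_1=e:=\nabla y\cdot\nabla v_0.$$
Then $v_0,g\in W^{2,q}(B_2)$, $w_1\in W^{3,q}(B_2)$, and
$$\|v_0\|_{C^1}+\|g\|_{C^1}+\|w_1\|_{C^2}\le C,\qquad|e|\le C,\qquad|\nabla e|\le C|H|+|D^2v_0|.\tag{5.2}$$
The function $v_1=v-v_0$ is bounded, and it is harmonic in $D$. Moreover $y\in W^{4,q}_{\rm loc}(D)$. For $0\le\lambda\le1/2$ set
$$U=\Delta w+e=-|H|^2-\nabla y\cdot\nabla v_1,\qquad Q_\lambda=U+\lambda|H|^2+g,$$
and in $D$ set
$$S=|D^3y|^2+|D^2v_0|^2,\qquad G=|D^2v_1|+|\nabla v_1|^2.$$

The functions $U$ and $Q_\lambda$ belong to $W^{2,q}_{\rm loc}(D)$, and differentiation gives
$$-\Delta(U+\lambda|H|^2)=2(1-\lambda)\big(|D^3y|^2+H:D^2v_0\big)+(4-2\lambda)H:D^2v_1+\nabla v\cdot\nabla v_1.$$
By (5.2), $-C\le\nabla v\cdot\nabla v_1\le C(1+S)$. Consequently, a.e. in $D$,
$$-\Delta Q_\lambda\ge S-4|H|G-C(1+|H|^2),\tag{5.3}$$
$$|\Delta U|\le C(S+|H|G+1+|H|^2).\tag{5.4}$$

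To absorb the product $|H|G$ we use the Bernstein function
$$V=(v_1^2+9M_1^2)|\nabla v_1|^2,\qquad M_1=1+\|v_1\|_\infty.$$
In $D$ it satisfies
$$\Delta V=2(v_1^2+9M_1^2)|D^2v_1|^2+8v_1D^2v_1(\nabla v_1,\nabla v_1)+2|\nabla v_1|^4\ge2|D^2v_1|^2+|\nabla v_1|^4.$$
Therefore
$$\Delta V\ge\tfrac12G^2,\qquad0\le V\le CG,\qquad|\nabla V|\le CG^{3/2}.\tag{5.5}$$

We fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The first part of the next lemma is a local form of a known inequality for nonnegative functions; see [14] and the truncation results in [16].

**Lemma 1.** *Let $\mathcal O$ be open, let $0\le\psi\in H^2_{\rm loc}(\mathcal O)\cap C^1(\mathcal O)$, and let $0\le\theta\in C^{1,1}$ have compact support in $\mathcal O$. Then, the quotient being zero where $\psi=0$,*
$$\int\theta^4\Big(|D^2\psi|^2+\frac{|\nabla\psi|^4}{\psi^2}\Big)dx\le C(n)\int\big(\theta^4(\Delta\psi)^2+\psi^2|\nabla\theta|^4\big)\,dx.\tag{5.6}$$
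*If also $\Delta^2\psi\le-\rho$ in $\{\psi>0\}$, with $0\le\rho\in C(\mathcal O)$, then*
$$\int\theta^4\rho\,\psi\,dx\le C(n)\int\psi^2\big(|\nabla\theta|^4+\theta^2(\Delta\theta)^2\big)\,dx.\tag{5.7}$$

*Proof.* To prove (5.6) we may replace $\psi$ by $\psi+\varepsilon$ and let $\varepsilon\to0$ afterwards. Put
$$I=\int\theta^4\frac{|\nabla\psi|^4}{\psi^2},\qquad X=\int\theta^4|D^2\psi|^2,\qquad J=\int\psi^2|\nabla\theta|^4.$$
Integrating by parts in $I=-\int\theta^4|\nabla\psi|^2\nabla\psi\cdot\nabla(1/\psi)$ gives $I\le C(IX)^{1/2}+4I^{3/4}J^{1/4}$, so that $I\le C(X+J)$. Furthermore,
$$X-\int\theta^4(\Delta\psi)^2=\int\nabla(\theta^4)\cdot(\Delta\psi\,\nabla\psi-D^2\psi\,\nabla\psi)\le CX^{1/2}I^{1/4}J^{1/4}.$$
Young's inequality now yields (5.6).

The function $\psi_\tau=\psi\chi(\psi/\tau)$ satisfies, a.e.,
$$|D^2(\psi-\psi_\tau)|\le C\big(|D^2\psi|+|\nabla\psi|^2/\psi\big)1_{\{0<\psi<2\tau\}}.$$
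By (5.6), $\theta^4\psi_\tau\to\theta^4\psi$ in $H^2$ as $\tau\to0$. Since $\theta^4\psi_\tau$ is nonnegative and has compact support in $\{\psi>0\}$, we deduce
$$\int\theta^4\rho\psi\le-\int\Delta\psi\,\Delta(\theta^4\psi)\le-\frac12\int\theta^4(\Delta\psi)^2+C(IJ)^{1/2}+CJ+C\int\psi^2\theta^2(\Delta\theta)^2.$$
Another use of (5.6) and Young's inequality gives (5.7). □

Our first estimate bounds $\Delta w$ from below. Pointwise inequalities between $\Delta w$ and $|\nabla w|^2/w$ are known for positive solutions of fourth order equations. The closest one is the Cheng–Yau type estimate of Jiang, Li, and Wang [12] for positive biharmonic functions; see also [9]. Here the equation holds only in $D$, and the constants must stay bounded up to the free boundary. We achieve this by comparing $w$ with the solution of a second order obstacle problem.

**Theorem 4.** *Let $\eta=1-|x|^2$. There exist $\kappa>0$ and $L\ge2+2\|e+g\|_\infty$, depending only on $n$ and $M$, such that*
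$$Q_{1/4}+\frac L{\eta^2}\ge\frac{|\nabla w|^2}{8w}+\kappa Vw\qquad\text{in }D_1:=D\cap B_1.\tag{5.8}$$

*Proof.* Put $\beta=1/8$ and $R=e+g+\frac14|H|^2+L\eta^{-2}$, so that the left side of (5.8) is $\Delta w+R$. For $L\ge2+2\|e+g\|_\infty$ we have
$$R\ge\frac14|H|^2+\frac L{2\eta^2},\qquad|\nabla R|\le\frac12|H||D^3y|+|D^2v_0|+C(1+|H|)+\frac{4L}{\eta^3}.$$
Thus, with $C$ independent of $L$,
$$\frac{|\nabla R|^2}R\le4S+\frac{CL}{\eta^4},\qquad R^2\ge\frac L4\Big(|H|^2+\frac L{\eta^4}\Big).\tag{5.9}$$

*Step 1: For any $\kappa>0$ there exists $z\in W^{2,q}_{\rm loc}(D_1)$ such that $0<z\le w$ and*
$$\Delta z\ge\beta\frac{|\nabla z|^2}z+\kappa Vz-R\ \text{ in }D_1,\quad\text{with equality in }O:=\{z<w\}.\tag{5.10}$$

In terms of $h=z^{7/8}$, the inequality reads
$$\Delta h\ge\gamma(x,h),\qquad\gamma(x,s)=\tfrac78\big(\kappa V(x)s-R(x)s^{-1/7}\big).$$
The function $\gamma$ is continuous and increasing in $s>0$. It tends to $-\infty$ as $s\to0$, locally uniformly in $x\in D_1$.

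Exhaust $D_1$ by smooth open sets $\mathcal O_j\Subset D_1$. Choose $c_j>0$ so small that $c_j<w^{7/8}$ and $\gamma(x,c_j)\le0$ on $\bar{\mathcal O}_j$, and put $\gamma_j(x,s)=\gamma(x,\max\{s,c_j\})$. Let $h_j$ minimize the convex functional
$$\int_{\mathcal O_j}\Big(\frac12|\nabla h|^2+\int_0^h\gamma_j(x,s)\,ds\Big)dx$$
under the conditions $h\le w^{7/8}$ and $h-w^{7/8}\in H_0^1(\mathcal O_j)$. Then $h_j$ solves the classical obstacle problem with the bounded datum $\gamma_j(x,h_j)$. The Lewy–Stampacchia inequality [18, Chapter 5] gives
$$\gamma_j(x,h_j)\le\Delta h_j\le\max\{\gamma_j(x,h_j),\Delta(w^{7/8})\},\tag{5.11}$$
with equality on the left where $h_j<w^{7/8}$. In particular $h_j$ is superharmonic where $h_j<c_j$, and therefore $h_j\ge c_j$.

We also need a lower bound independent of $j$. Given a ball $B_\rho(x_1)\Subset D_1$, let $b=c(\rho^2-|x-x_1|^2)$. Choose $c>0$ so small that, in this ball, $b\le w^{7/8}$ and $\gamma(x,c\rho^2)\le-2nc$. For large $j$, we have $\Delta h_j\le\Delta b$ where $h_j<b$, while $h_j>b$ on the boundary of the ball. Hence $h_j\ge b$ in the ball.

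By (5.11), the sequence $h_j$ is bounded in $W^{2,q}_{\rm loc}(D_1)$. A subsequence converges weakly in these spaces and in $C^1_{\rm loc}$ to a positive function $h$, and $z=h^{8/7}$ satisfies (5.10).

*Step 2: For $\kappa$ small and $L$ large, $\psi=w-z$ satisfies $\Delta^2\psi\le-L\eta^{-4}$ in $O$.*

In the open set $O$ we have $z\in W^{3,q}_{\rm loc}$. Put
$$E=\frac{|\nabla z|^2}z,\qquad P=\kappa Vz,\qquad T=D^2z-\frac{\nabla z\otimes\nabla z}z.$$
Then $E,P\in W^{2,q}_{\rm loc}(O)$ and $\Delta z=\beta E+P-R$. Direct differentiation gives
$$z\Delta E=2|T|^2+2\nabla z\cdot\nabla\Delta z-E\Delta z,$$
$$\nabla z\cdot\nabla E=\frac2zT(\nabla z,\nabla z)+E^2,\qquad\nabla z\cdot\nabla P=EP+\kappa z\nabla z\cdot\nabla V.$$
Substituting the equation for $z$, we find
$$z\Delta E=2|T|^2+\frac{4\beta}zT(\nabla z,\nabla z)+\beta E^2+EP+ER+2\kappa z\nabla z\cdot\nabla V-2\nabla z\cdot\nabla R,$$
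$$z\Delta P=\kappa z^2\Delta V+2\kappa z\nabla z\cdot\nabla V+P(\beta E+P-R).$$
Since $4\beta|T|E\le|T|^2+\beta E^2/2$, it follows that
$$\begin{aligned}z\Delta(\beta E+P)\ge{}&\beta|T|^2+\frac{\beta^2}2E^2+\beta ER+\frac\kappa2(zG)^2\\&-PR-4\kappa z|\nabla z||\nabla V|-2\beta|\nabla z||\nabla R|.\end{aligned}$$

Now $\operatorname{tr}T=P-R-(1-\beta)E$, whence $n|T|^2\ge R^2/2-P^2$. By (5.5) and Young's inequality,
$$PR\le\frac{\beta R^2}{4n}+\frac n\beta P^2,\qquad P\le C\kappa zG,$$
$$4\kappa z|\nabla z||\nabla V|\le C\kappa E^{1/2}(zG)^{3/2}\le\frac{\beta^2}2E^2+C\kappa^{4/3}(zG)^2,$$
$$2\beta|\nabla z||\nabla R|\le\beta ER+\beta z\frac{|\nabla R|^2}R.$$
Fix $\kappa$, independently of $L$, so that $C(\kappa^2+\kappa^{4/3})\le\kappa/4$. We obtain
$$\Delta(\beta E+P)\ge\frac{\beta R^2}{4nz}+\frac\kappa4zG^2-\beta\frac{|\nabla R|^2}R.\tag{5.12}$$

In $O$ we have $\Delta\psi=Q_{1/4}+L\eta^{-2}-\beta E-P$. Therefore (5.3), (5.9), and (5.12) give
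$$\Delta^2\psi\le-\frac S2+4|H|G-\frac\kappa4zG^2+C\Big(|H|^2+\frac L{\eta^4}\Big)-\frac{\beta R^2}{4nz}.$$
Using $4|H|G\le\kappa zG^2/4+16|H|^2/(\kappa z)$, the bound $z\le1$, and (5.9) again, we arrive at
$$\Delta^2\psi\le\frac1z\Big(C-\frac{\beta L}{16n}\Big)\Big(|H|^2+\frac L{\eta^4}\Big).$$
The constant $C$ does not depend on $L$, so the assertion holds for all large $L$.

*Step 3: $z=w$.*

Apply (5.7) in $D_1$ with $\theta=(\eta-s)_+^2\chi(w/\varepsilon)$, where $s,\varepsilon>0$. Because $0\le\psi\le w$,
$$\psi^2\big(|\nabla\theta|^4+\theta^2(\Delta\theta)^2\big)\le C(n)\eta^4\psi^2+C(n)\Big((\Delta w)^2+\frac{|\nabla w|^4}{w^2}\Big)1_{\{\varepsilon<w<2\varepsilon\}}.$$
The last parenthesis is integrable on $B_1$, by (5.6) applied to $w$ in $B_2$. Its contribution therefore vanishes as $\varepsilon\to0$. Letting then $s\to0$, we get
$$L\int_{D_1}\eta^4\psi\,dx\le C(n)\int_{D_1}\eta^4\psi^2\,dx\le C(n)\int_{D_1}\eta^4\psi\,dx.$$
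For $L>C(n)$ this forces $\psi=0$, and (5.10) becomes (5.8). □

To pass from $\Delta w$ to $D^2w$ we need a gradient estimate that does not involve the distance to the active set. The next lemma is independent of the preceding notation.

**Lemma 2.** *Let $w\in C^1(B_{1/2})$ with $w(0)=1$, and put $W=\{|w-1|<1/2\}$ and $r=|x|$. Suppose that $w,Q,Y\in W^{2,q}_{\rm loc}(W)$ for all finite $q$ and that, a.e. in $W$,*
$$|\nabla w|^2+|\Delta w|\le C_0Q,\qquad|Y|\le C_0\big(rQ+\sqrt Q\big),\qquad|\Delta Y|\le C_0r\,(C_0Q-\Delta Q),\tag{5.13}$$
*with $C_0>0$. Then $|\nabla Y(0)|\le C(1+Q(0))$, where $C$ depends only on $n$ and $C_0$.*

*Proof.* The hypotheses persist if we add variables on which the functions do not depend. We may thus suppose that $n\ge5$, so that
$$\Delta r^{-2}=-2(n-4)r^{-4}\le-2r^{-4}.$$
Observe that $Q\ge0$ and $C_0Q-\Delta Q\ge0$.

*Step 1: A superharmonic function.* Let $\zeta=256(w-1)^4$. In $W$ we have $|\nabla\zeta|\le C\zeta^{3/4}Q^{1/2}$ and $|\Delta\zeta|\le C\zeta^{1/2}Q$. By Young's inequality,
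$$\Delta(r^{-2}\zeta)\le r^{-4}\big(r^2|\Delta\zeta|+4r|\nabla\zeta|-2\zeta\big)\le C_1Q^2.\tag{5.14}$$
Fix $A\ge1$ with $A^2\ge3C_1$, and define
$$t=Ar^2Q+\zeta,\qquad F(t)=\tfrac13\big(1-(1-t)_+^3\big),\qquad\Sigma=r^{-2}F(t)\ \text{ in }W\setminus\{0\}.$$
Where $|w-1|\ge1/4$ we have $t\ge1$ and $\Sigma=r^{-2}/3$. Extend $\Sigma$ by this formula outside $W$. The extension is nonnegative, belongs to $W^{2,q}_{\rm loc}(B_{1/2}\setminus\{0\})$, and is continuous at the origin with $\Sigma(0)=AQ(0)$.

In $W\setminus\{0\}$ the chain rule gives
$$\Delta\Sigma=F'(t)\,\Delta(AQ+r^{-2}\zeta)+\big(F(t)-tF'(t)\big)\Delta r^{-2}+r^{-2}F''(t)|\nabla t|^2.$$
For $t<1$ we have $F'\le1$ and $F-tF'=t^2-2t^3/3\ge t^2/3$. Since $AQ\le t/r^2$, we also have
$$C_1Q^2\le\frac{t^2}{3r^4},\qquad C_0AQ\le\frac{t^2}{6r^4}+C.$$
Together with (5.14), these inequalities show that $-\Delta\Sigma+C\ge m$ in $B_{1/2}\setminus\{0\}$, where
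$$m=A(1-t)^2(C_0Q-\Delta Q)+\frac{t^2}{6r^4}+\frac{2(1-t)|\nabla t|^2}{r^2}\quad\text{on }\{x\in W:t<1\},$$
and $m=0$ elsewhere. Thus $\Sigma-Cr^2/(2n)$ is superharmonic in the punctured ball and, being continuous, in the whole ball. Its Riesz representation in $B_{2/5}$, evaluated at the origin, yields
$$\int_{B_{1/4}}m\,r^{2-n}\,dx\le C(1+Q(0)).\tag{5.15}$$

*Step 2: Localization of $Y$.* On $\{t\le1/2\}$ we have $Q\le r^{-2}$, and hence
$$|Y|\le C/r,\qquad|\Delta Y|\le Crm.\tag{5.16}$$
On this set also $|\nabla\zeta|\le C/r$ and $|\Delta\zeta|\le C/r^2$. From the identities
$$\Delta t=2nAQ+4Ax\cdot\nabla Q+Ar^2\Delta Q+\Delta\zeta,\qquad Ar^2\nabla Q=\nabla t-2AQx-\nabla\zeta,$$
we deduce that, on $\{1/4\le t\le1/2\}$,
$$|\Delta t|+|\nabla t|^2+\frac{|\nabla t|}r\le C\big(r^{-2}+|\nabla t|^2+r^2(C_0Q-\Delta Q)\big)\le Cr^2m.$$

Take $\theta_0\in\mathcal D(B_{1/4})$ equal to one on $B_{1/8}$, and let $\theta=\theta_0\,(1-\chi(4t))$. This function has compact support in $W$, vanishes where $t\ge1/2$, equals one near the origin, and satisfies
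$$|\Delta\theta|+|\nabla\theta|/r\le Cr^2(1+m).\tag{5.17}$$
Now
$$\Delta(\theta Y)=\theta\Delta Y-Y\Delta\theta+2\operatorname{div}(Y\nabla\theta).$$
Represent $\theta Y$ by the Newtonian potential, differentiate at the origin, and integrate the last term by parts. Using (5.16) and (5.17), we obtain
$$|\nabla Y(0)|\le C\int\Big(\frac{|\theta\Delta Y|+|Y\Delta\theta|}{r^{n-1}}+\frac{|Y||\nabla\theta|}{r^n}\Big)dx\le C\int_{B_{1/4}}(1+m)\,r^{2-n}\,dx.$$
The conclusion follows from (5.15). □

We return to the slack function. With $L$ given by Theorem 4, define a.e. in $B_2$
$$Q=Q_{1/2}+17L=\Delta w+\tfrac12|H|^2+e+g+17L.\tag{5.18}$$

**Theorem 5.** *There is $C_*=C_*(n,M)\ge1$ such that*
$$|D^2w|+|H|^2\le C_*Q\qquad\text{a.e. in }B_{1/2}.\tag{5.19}$$

*Proof.* Almost everywhere on $\{w=0\}$ we have $D^2w=0$ and $Q\ge|H|^2/2$. It remains to consider a point $x_0\in D\cap B_{1/2}$.

Let $\ell=w(x_0)^{1/2}\le2^{-1/2}$. On $B_{\ell/2}(x_0)$ we have $1-|x|^2\ge1/4$. Consider
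$$W_0=\{x\in B_{\ell/2}(x_0):\ell^2/2<w(x)<3\ell^2/2\}\subset D.$$
On this set Theorem 4 and (5.18) give
$$Q\ge\frac{|\nabla w|^2}{8w}+\kappa Vw+\frac14|H|^2+L,\qquad|\Delta w|+|U|\le CQ.\tag{5.20}$$
In particular, $\tilde Q=Q-\kappa\ell^2V/4$ satisfies $Q/2\le\tilde Q\le Q$ in $W_0$. By (5.3), (5.5), and (5.20),
$$-\Delta\tilde Q\ge S+\frac\kappa8\ell^2G^2-4|H|G-C(1+|H|^2)\ge S+\frac\kappa{16}\ell^2G^2-C\ell^{-2}\tilde Q.$$
Comparing with (5.4), we find
$$|\Delta U|\le C\big(S+\ell^2G^2+\ell^{-2}\tilde Q\big)\le C\big(C\ell^{-2}\tilde Q-\Delta\tilde Q\big).\tag{5.21}$$

We now use the classical fact that $x\Delta b-2\nabla b$ is harmonic when $b$ is biharmonic. Since $\Delta(w+w_1)=U$, the vector field
$$Y=(x-x_0)U-2\nabla w-2\big(\nabla w_1-\nabla w_1(x_0)\big)$$
belongs to $W^{2,q}_{\rm loc}(D)$ and satisfies $\Delta Y=(x-x_0)\Delta U$. By (5.2) and (5.20),
$$|Y|\le C\big(|x-x_0|\tilde Q+\ell\,\tilde Q^{1/2}\big)\quad\text{in }W_0.$$
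This bound, (5.20), and (5.21) show that the functions
$$\ell^{-2}w(x_0+\ell x),\qquad\tilde Q(x_0+\ell x),\qquad\ell^{-1}Y_i(x_0+\ell x)$$
satisfy (5.13) for each $i$, with $C_0=C_0(n,M)$. Lemma 2 gives
$$|U(x_0)\,\mathrm{Id}-2D^2w(x_0)-2D^2w_1(x_0)|\le C(1+Q(x_0)).$$
In view of (5.2) and (5.20), this proves (5.19) at $x_0$. □

## 6. Proof of Theorems 1 and 2

*Proof of Theorem 2.* From (5.1), (5.18), and (5.19) we have, a.e. in $B_{1/2}$,
$$|(\nabla y\cdot\nabla)H|\le C_*Q,\qquad\nabla y\cdot\nabla v\le-Q-\tfrac12|H|^2+C.\tag{6.1}$$
The second inequality of (3.3) follows at once.

Let $Z=|H|+C_*(v+M)$. This function belongs to $H^1\cap L^q$ for all finite $q$, and $|H|\le Z\le|H|+2C_*M$. When the inequalities (6.1) are combined, $Q$ cancels and we are left with the Riccati inequality
$$\nabla y\cdot\nabla Z\le-\tfrac14Z^2+C\qquad\text{a.e. in }B_{1/2}.\tag{6.2}$$

Take $\theta\in\mathcal D(B_{1/2})$ with $0\le\theta\le1$ and $\theta=1$ on $B_{1/4}$. Multiply (6.2) by $\theta^{q+2}Z^q$, $q\ge1$, and integrate by parts. Since $|\nabla y|\le1$ and $|\Delta y|\le M$,
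$$\int(\theta Z)^{q+2}\le C\int(\theta Z)^q+\frac4{q+1}\int Z^{q+1}\operatorname{div}(\theta^{q+2}\nabla y)\le C_2\int\big((\theta Z)^q+(\theta Z)^{q+1}\big),$$
with $C_2\ge1$ independent of $q$. The contribution of $\{\theta Z>4C_2\}$ to the right side is at most half of the left side. Hence
$$\int(\theta Z)^{q+2}\,dx\le(4C_2)^{q+2}|B_{1/2}|.$$
Letting $q\to\infty$, we obtain $|H|\le Z\le4C_2$ a.e. in $B_{1/4}$. □

*Proof of Theorem 1.* For $\xi\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$, put
$$\mathcal L(\xi)=\frac1N\int_\Omega(\bar y-y_d)\xi\,dx+\int_\Omega\bar u\,(-\Delta\xi+\varphi'(\bar y)\xi)\,dx.$$
If $\xi$ has compact support, the state equation gives $\mathcal L(\xi)=\int(\Delta\bar y\,\Delta\xi-f\xi)\,dx$, where
$$f=\frac{y_d-\bar y}N+\varphi''(\bar y)|\nabla\bar y|^2+2\varphi'(\bar y)\Delta\bar y-\varphi'(\bar y)\varphi(\bar y).$$
The state is Lipschitz, so locally $|f|\le C(1+|\Delta\bar y|)$. We claim that, for some $\Lambda\ge0$ and every such $\xi$ with compact support in $\omega$,
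$$\mathcal L(\xi)\ge-\Lambda\tau(\xi),\qquad\tau(\xi)=\|(|\nabla\bar y+\nabla\xi|-\delta)_+\|_\infty.\tag{6.3}$$

Under H1, the feasible states form the convex set
$$\mathcal Y=\{z\in H^2(\Omega)\cap H_0^1(\Omega):|\nabla z|\le\delta\}.$$
Along segments of $\mathcal Y$, the map $z\mapsto-\Delta z+\varphi(z)$ is differentiable into $L^2(\Omega)$. Local optimality gives $\mathcal L(z-\bar y)\ge0$ for all $z\in\mathcal Y$. The choice $z=\delta(\bar y+\xi)/(\delta+\tau(\xi))$ proves (6.3) with $\Lambda=|\mathcal L(\bar y)|/\delta$.

Under H2, inequality (2.4) gives $\bar p=-N\bar u$ in $\omega$. For $\xi\in\mathcal D(\omega)$, equation (2.3) becomes
$$\mathcal L(\xi)=-\frac1{N\delta}\int\nabla\bar y\cdot\nabla\xi\,d\bar\mu.$$
Where $|\nabla\bar y|=\delta$, we have $\delta^{-1}\nabla\bar y\cdot\nabla\xi\le|\nabla\bar y+\nabla\xi|-\delta$. Thus (6.3) holds with $\Lambda=\bar\mu(\omega)/N$. It extends to nonsmooth $\xi$ by mollification, since $\nabla\bar y$ is continuous when $r>n$.

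Given $B_{4\rho}(x_0)\Subset\omega$, the function $y(x)=\bar y(x_0+\rho x)/(\rho\delta)$ therefore satisfies the hypotheses of Theorem 3, and hence those of Theorem 2. This proves the stated regularity. Finally, (3.1) follows from (3.3) and a finite covering, because
$$\nabla\bar y\cdot\nabla\bar u=-\nabla\bar y\cdot\nabla\Delta\bar y+\varphi'(\bar y)|\nabla\bar y|^2\ge-\nabla\bar y\cdot\nabla\Delta\bar y.\qquad\square$$

## 7. The Biharmonic Variational Inequality

The bound for the Hessian does not depend on $\Lambda$. This allows us to treat the variational inequality with arbitrary boundary conditions, even when there is no strictly feasible function and no multiplier.

**Theorem 6.** *Let $\Omega\subset R^n$ be any open set and $f\in L^\infty_{\rm loc}(\Omega)$. Let $y\in H^2_{\rm loc}(\Omega)$ satisfy $|\nabla y|\le\delta$ and*
$$\int_\Omega\Delta y\,\Delta\xi\,dx\ge\int_\Omega f\xi\,dx\tag{7.1}$$
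*for every compactly supported $\xi\in H^2(\Omega)$ with $|\nabla y+\nabla\xi|\le\delta$. Then $y\in W^{2,\infty}_{\rm loc}(\Omega)$.*

*Proof.* After translation and scaling we may suppose that $\delta=1$ and $\bar B_4\subset\Omega$. For $0\le\varepsilon\le1$, let $y_\varepsilon$ be the unique minimizer of
$$I(z)=\int_{B_4}\big(\tfrac12(\Delta z)^2-fz\big)\,dx$$
under the conditions $z-y\in H_0^2(B_4)$ and $|\nabla z|\le1+\varepsilon$. By (7.1), $y_0=y$. Since $I(y_\varepsilon)\le I(y)$, the family is bounded in $H^2(B_4)$. Lower semicontinuity and uniqueness show that $y_\varepsilon\rightharpoonup y$ as $\varepsilon\to0$.

Let $\varepsilon>0$, let $\xi\in H^2\cap W^{1,\infty}$ have compact support in $B_4$, and put $\tau=\|(|\nabla y_\varepsilon+\nabla\xi|-1-\varepsilon)_+\|_\infty$. The function $(\varepsilon(y_\varepsilon+\xi)+\tau y)/(\varepsilon+\tau)$ is admissible, and therefore
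$$I'(y_\varepsilon)\xi\ge-\frac\tau\varepsilon\,I'(y_\varepsilon)(y-y_\varepsilon).$$
Thus $y_\varepsilon/(1+\varepsilon)$ satisfies (4.1), with load $f/(1+\varepsilon)$ and some constant $\Lambda_\varepsilon$. Theorems 3 and 2 bound $\|D^2y_\varepsilon\|_{L^\infty(B_{1/4})}$ independently of $\varepsilon$, and the bound passes to the weak limit. □

**Example 1.** Theorem 6 is sharp for every $n\ge2$. Let $y$ be $\delta$ times the distance to a line segment, and let $\Omega$ be a ball disjoint from the segment. Every point of $\Omega$ lies on a chord along which $y$ has slope $\delta$. Hence the only admissible $\xi$ is zero, and (7.1) holds for every $f$. However, $D^2y$ jumps across the hyperplanes orthogonal to the segment at its endpoints, and $\Omega$ may be chosen to meet one of them.

**Example 2.** For $n\ge3$, the interior optimality system does not imply $C^2$ regularity, even with an integrable multiplier. It suffices to take $n=3$ and then add variables.

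In cylindrical coordinates $(\rho,\vartheta,x_3)$, with $\rho$ small, put $s=\log(1/\rho)$ and $a(s)=\sin\log s$. The surface $x_3=\gamma(\rho)$, where $\gamma'(\rho)=\rho a(s)$, is of class $C^{1,1}$. Let $y$ be the signed distance to it, positive above. Near the surface $y\in C^{1,1}$ and $|\nabla y|=1$. In normal coordinates $(t,\rho,\vartheta)$, with $t=y$ small, the metric is $dt^2+A^2d\rho^2+B^2\rho^2d\vartheta^2$, where
$$A=(1+\gamma'^2)^{1/2}-\frac{t(a-a')}{1+\gamma'^2},\qquad B=1-\frac{ta}{(1+\gamma'^2)^{1/2}}.$$
Consequently,
$$v=\Delta y=\partial_t\log(AB)=-\frac{2a(s)}{1-ta(s)}+O(1/s),$$
which has no limit at any point of the axis.

The first and second derivatives of $A$, $B$, and $v$ with respect to $s$ are $O(s^{-1})$ and $O(s^{-2})$, respectively. Since
$$AB\,\Delta v=\partial_t(AB\,\partial_tv)+\rho^{-2}\partial_s\big((B/A)\,\partial_sv\big),$$
both $|\nabla v|^2$ and $|\Delta v|$ are $O(\rho^{-2}s^{-2})$, and so they are integrable. The axis has zero capacity, hence $v\in H^1$ and $\Delta v$ has no singular part. For $C$ large, the function
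$$\mu=\frac1{AB}\Big(\frac C{\rho^2s^2}+\int_0^tAB\,(\Delta v+y)\,dt'\Big)$$
is positive and integrable, and $\operatorname{div}(\mu\nabla y)=\Delta^2y+y$.

Thus $\bar y=y$, $\bar u=-v$, $\bar p=v$, and $\bar\mu=\mu\,dx$ satisfy, in a neighborhood of a segment of the axis, the differential equation in (2.1), the adjoint equation (2.3), and $\bar p+N\bar u=0$. The data are $\varphi=0$, $y_d=0$, and $N=\delta=1$, and the control is discontinuous along the segment. This example is local: it does not impose the boundary condition of (2.1).
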